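# The Exact Evaluation Cost of Trustworthy Recursive Self-Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-improving agent edits its own harness and relies on a gate to decide, from noisy evaluations, which edits to keep. Recent gates come with error guarantees, but it is not known which gate is best, or how many evaluations a given combination of gain and safety requires. We answer both questions, with exact constants, in the regime where single edits are small. Let $\tau$ be the standard deviation of the effect of an edit, and let $\sigma^2$ be the probability that candidate and incumbent disagree on a task. We prove that the least expected number of evaluations with which any gate can give the score trajectory a prescribed law is asymptotically $2\sigma^2/\tau^2$ times the relative entropy of that law with respect to accepting every edit. For example, with edits of mean zero, gaining $G$ with maximum drawdown at most $d$ costs $2\sigma^2G/(\tau^2d)$ evaluations. An explicit gate that counts wins and losses attains this cost. Gates that cannot reject early, including the greedy gate and TRUST, pay at least $\pi/2$ times as much. Gates that reduce the false evolution rate pay an unbounded factor more.

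## 1 Introduction

In recursive self-improvement (RSI), an agent revises its prompts, memory and workflow over many rounds. A proposer suggests an edit, and a gate compares the edited solver with the incumbent on validation tasks. Each comparison costs model calls and gives a noisy answer. A lenient gate is cheap but lets the score fall. A strict gate protects the score but is expensive.

Statistical gates manage this tension by controlling an error rate. SGM bounds the probability of any false acceptance (Wu et al., 2025), and PACE controls the error of each decision (Shawn, 2026). TRUST (Gao, Qi and Cui, 2026) controls the false evolution rate (FER), the expected fraction of accepted edits that are bad. Its authors compare gates by plotting final gain against maximum drawdown (MDD). They leave open the problem of finding the gate that maximizes gain under safety constraints. Solving it requires a bound on all gates, including those with memory, sequential sampling and changing thresholds, together with a gate that meets the bound.

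We solve this problem for small edits. The reference point is the *blind* process, which accepts everything and evaluates nothing. A gate makes some trajectories more likely than they are under the blind process. We show that each nat of this change costs $2\sigma^2/\tau^2$ evaluations, whatever its purpose.

**Our contributions.** (a) We prove that the optimal evaluation cost of a trajectory law equals its relative entropy times $2\sigma^2/\tau^2$ (Theorem 2). The proposer may have diminishing or compounding returns, and its edit distribution may have any bounded shape. A finite-sample lower bound accompanies this result (Theorem 1). (b) We derive the exact frontier between gain, drawdown and evaluations, and give an explicit optimal gate (Theorem 3). Its drawdown guarantee holds for every proposer with small edits. (c) We quantify the loss from two features of existing gates: late rejection and FER control (Theorem 4).

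## 2 Related Work

**Acceptance gates for self-improvement.** Gao et al. (2026) prove FER control and a lower bound on the gain of TRUST, but no limit on what other gates can achieve. Hamm and Zhang (2026) bound losses over a run by comparing with the initial or the record score, and they show that stricter comparisons accept fewer edits. Our audits use this anchoring idea. Cai et al. (2026) prove a lower bound on the cost of validating one edit. To our knowledge, no earlier work determines the optimal cost of a whole run.

**Sequential testing and entropy methods.** Tests that abandon a candidate at the first unfavorable evidence are known to be optimal for finding one good item among many (Lai et al., 2011; Chandrasekaran and Karp, 2014). Schmit et al. (2019) study the related problem of making discoveries when experiments are plentiful. The closest work is by Ball et al. (2018), who optimize sequential acceptance of a single move in noisy simulated annealing, subject to detailed balance. We impose no such restriction and optimize the entire trajectory.

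Our acceptance probability is the fixation probability of Moran (1958). Hledík et al. (2022) bound the relative entropy between selected and neutral evolution by the cost of selection, which is a biological analogue of Theorem 1. The identity between quadratic control cost and relative entropy is classical (Föllmer, 1985; Boué and Dupuis, 1998), as are the law of a diffusion's maximum at a drawdown time (Lehoczky, 1977) and the martingale behind it (Azéma and Yor, 1979). Our contribution is to show that optimizing over all gates produces exactly this control problem.

## 3 Problem Formulation

We use the loop of Gao et al. (2026). Let $J(\theta)$ be the population score of solver $\theta$. In round $t$, a candidate $\widetilde\Theta_t$ has effect $\Delta_t=J(\widetilde\Theta_t)-J(\Theta_{t-1})$. The gate chooses $A_t\in\{0,1\}$, and the candidate becomes the incumbent $\Theta_t$ if $A_t=1$.

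Let $R_t=\sum_{j\le t}A_j$, and let $X_k$ be the gain over $\Theta_0$ after $k$ acceptances. For a gate that halts at round $T$, define

$$
\mathrm{MDD}=\max_{j\le k\le R_T}(X_j-X_k),\qquad
\mathrm{FER}_0=\mathbb E\Big[\frac{F_T}{R_T\vee1}\Big],\qquad
F_T=\sum_{t\le T}A_t\mathbf 1\{\Delta_t\le0\}.
$$

An *evaluation* runs two solvers on one fresh task. In round $t$, the gate observes differences $D_{t,1},D_{t,2},\dots$ between the scores of candidate and incumbent, up to a stopping time $N_t$ of its choice. Between rounds it may *audit* the incumbent against $\Theta_0$. Each audit evaluation returns the current gain plus a conditionally centered error of absolute value at most 2. Let $M$ be the total number of evaluations, including audits.

A gate is any such strategy that almost surely halts or accepts infinitely often. After a gate halts, we extend $(X_k)$ by accepting blindly. Our limits concern a narrow window of scores, so we do not impose the boundary of $[0,1]$ on $J$.

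**Information flow.** Let $\mathcal F_t^{\rm pre}$ contain the earlier history, the true effects of earlier candidates, the gate's random seed, and whatever the gate sees about the current candidate before evaluating it. Let $\nu_t$ be the law of $\Delta_t$ given $\mathcal F_t^{\rm pre}$. Any screening by an LLM counts as part of the proposer. Our lower bounds allow the gate to use all of $\mathcal F_t^{\rm pre}$. Our constructions use only observed evaluations.

**Assumption 1 (pass/fail scores).** For a fixed $\sigma\in(0,1]$, given $\mathcal F_t^{\rm pre}$ and $\Delta_t$, the $D_{t,i}$ are i.i.d. with

$$
\mathbb P(D_{t,i}=\pm1)=(\sigma^2\pm\Delta_t)/2,\qquad \mathbb P(D_{t,i}=0)=1-\sigma^2 .
$$

For binary scores, this says only that the two solvers disagree with probability $\sigma^2$.

Let $d$ be the scale on which gain and safety are measured, such as the tolerated drawdown.

**Assumption 2 (small edits).** For a fixed $K\ge1$ and a fixed bounded Lipschitz function $b$, the law $\nu_t$ is supported on $[-K\tau,K\tau]$, has variance $\tau^2$, and has mean $(\tau^2/d)\,b(X_{R_{t-1}}/d)$.

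A decreasing $b$ describes diminishing returns. An increasing $b$ describes an agent that becomes better at improving itself. The factor $\tau^2/d$ puts drift and fluctuation on the same scale. Beyond its first two moments, $\nu_t$ may depend on the history in any way.

Put $\delta=\tau/d$. **All limits are taken as $d\to0$ and $\delta\to0$, at arbitrary relative rates.** Define the trajectory $x\in C[0,\infty)$ by $x(k\delta^2)=x_k=X_k/d$ and linear interpolation. We use the topology of locally uniform convergence. The blind law $\mathbb B$ is the law of the solution of

$$
dx(s)=b(x(s))\,ds+dW(s),\qquad x(0)=0 .
$$

## 4 Gating by the Lead Test

### 4.1 The Lead Test

The *lead test with pressure* $\beta\ge0$ counts the candidate's wins minus its losses. It rejects as soon as this lead is negative, and it accepts as soon as the lead equals $\lfloor\sigma^2\beta/d\rfloor$. If that number is zero, it accepts without evaluation. For $\beta<0$, it uses $|\beta|$ and exchanges wins and losses.

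The test rejects most candidates after a few tasks. It does not try to identify the sign of $\Delta_t$. It multiplies the chance of acceptance by about $1+\beta\Delta_t/d$, and this slight preference adds a drift $\beta$ to the trajectory.

### 4.2 Pressure Allocation from the Remaining Slack

To track its position, the gate audits after every $\lceil\delta^{-3/4}\rceil$ acceptances, using $\lceil\delta^{-1/2}d^{-2}\rceil$ tasks. Let $\hat x_k$ be the latest audit average divided by $d$, with $\hat x_k=0$ before the first audit. Put $\eta=2\delta^{1/8}$ and

$$
V(y)=\int_0^y\exp\Big(-2\int_0^rb\Big)dr,\qquad
\Gamma(g)=\int_0^g\frac{V'(y)}{V(y)-V(y-1)}\,dy .
$$

**Algorithm 1 (LEAD).** *Input:* target gain $gd$, drawdown limit $d$, cushion $\epsilon\in(0,1/2)$, and $b,\sigma,\tau$. For $k=0,1,\dots$:

1. Audit if one is due, and set $\hat m_k=\max_{j\le k}\hat x_j$.
2. Halt if $\hat x_k\ge g+\eta$, or $\hat x_k-\hat m_k+1\le\epsilon$, or $k=\lfloor\delta^{-3}\rfloor$.
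3. Set $\hat\beta_k=V'(\hat x_k)\big/\big(V(\hat x_k)-V(\hat m_k-1)\big)$.
4. Apply the lead test with pressure $\hat\beta_k$ to successive candidates until one is accepted.

When $b=0$, the required lead is $\sigma^2$ divided by the unused part of the drawdown allowance.

## 5 Theoretical Analysis

We begin with a bound that needs no limit and no moment conditions. Write $I_w=\sigma^2/(\sigma^4-w^2)$, which is close to $\sigma^{-2}$ for small $w$.

**Theorem 1.** *Suppose that Assumption 1 holds, and that $\nu_t$ is a function of $(X_0,\dots,X_{R_{t-1}})$ supported on $[-w,w]$, where $w<\sigma^2$. Let $P$ and $P_{\rm blind}$ be the laws of $(X_k)$ under a gate and under blind acceptance. Then*

$$
\mathbb E M\ \ge\ \frac{2}{w^2I_w}\,\mathrm{KL}(P\,\|\,P_{\rm blind}).
$$

Our main result replaces the squared range $w^2$ by the variance and shows that the resulting bound is attained. Define the normalized cost $\mathcal C=\tau^2M/(2\sigma^2)$.

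**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) For any sequence of gates with $\mathbb E\mathcal C$ bounded, the trajectories $x$ are tight. If they converge in law to $P$, then $\liminf\mathbb E\mathcal C\ge\mathrm{KL}(P\|\mathbb B)$.*

*(b) For every $P$ with $\mathrm{KL}(P\|\mathbb B)<\infty$, there are gates whose trajectories converge in law to $P$ and for which $\mathbb E\mathcal C\to\mathrm{KL}(P\|\mathbb B)$. They use only lead tests and audits, and do not depend on the shape of $\nu_t$.*

A gate throws away the candidates it rejects, so one might expect a constant fraction of its information to be wasted. Part (b) shows that this loss can be avoided. The lead test rejects only when the evidence about a candidate is almost exactly neutral.

Theorem 2 gives the cost of requirements on gain, on drawdown, on the number of updates spent below a baseline, and on any combination of these. Let $\mathrm{kl}$ denote binary relative entropy.

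**Corollary 1.** *Under Assumptions 1 and 2, let $E$ be a Borel set of trajectories with $\mathbb B(\partial E)=0$ and $0<\mathbb B(E)<p<1$. The infimum of $\mathbb EM$ over gates with $\mathbb P(x\in E)\ge p$ is*

$$
(1+o(1))\,\frac{2\sigma^2}{\tau^2}\,\mathrm{kl}\big(p,\mathbb B(E)\big).
$$

We now turn to gain and drawdown. Fix $g>0$. Call a sequence of gates *successful* if, with probability tending to one, they halt with gain at least $gd$ and $\mathrm{MDD}\le d$. Put $M^*=2\sigma^2\Gamma(g)/\tau^2$.

**Theorem 3.** *Suppose that Assumption 1 holds.*

*(a) Under Assumption 2, every successful sequence has $\mathbb EM\ge(1-o(1))M^*$.*

*(b) Under Assumption 2, for fixed $\epsilon$, LEAD has $\mathbb EM\le(1+o(1))M^*$ and uses $o(M^*)$ proposals in expectation. It halts with gain at least $gd$ with probability at least $1-C\sqrt\epsilon-o(1)$, where $C$ depends only on $b$ and $g$.*

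*(c) For fixed $\epsilon$ and small $\delta$, and for every adaptive proposer with $|\Delta_t|\le K\tau$, LEAD satisfies*

$$
\mathbb P(\mathrm{MDD}>d)\le2\delta^{-3}\exp(-\delta^{-1/4}/8).
$$

*Hence LEAD is successful with $\mathbb EM=(1+o(1))M^*$ when $\epsilon\to0$ slowly enough.*

By part (c), a misspecified $b$ can reduce the gain but cannot break the drawdown guarantee.

Finally, we compare with existing designs. A gate *rejects late* if each round has a sample limit $n_t$, chosen before its evaluations, such that $N_t\le n_t$ always and $N_t=n_t$ whenever $A_t=0$. The greedy gate rejects late. So does TRUST when run on fresh tasks, for every margin, betting strategy and allocation of testing levels.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold.*

*(a) For gates that reject late, the lower bounds in Theorem 2(a), Corollary 1 and Theorem 3(a) hold with an extra factor $\pi/2$.*

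*(b) Suppose that $\nu_t((-\infty,0])\ge p_0$ in every round, and fix $q<p_0$. Every successful sequence of gates that halt almost surely and satisfy $\mathrm{FER}_0\le q$ eventually has $\mathbb EM\ge c\,(d/\tau)M^*$, for a constant $c>0$.*

Thus a gate near the optimal cost cannot bring its FER appreciably below the proposer's own rate of bad edits, although it keeps the drawdown within the limit. Protecting the trajectory is cheaper than certifying its individual steps by a factor of order at least $d/\tau$.

## 6 Worked Examples

Let $G=gd$. For edits with constant mean $-\mu$, put $\lambda=2\mu/\tau^2$. The table gives the optimal cost, in units of $2\sigma^2/\tau^2$, as the success probability approaches one. The first row follows from Corollary 1 and the exit probability $(V(0)-V(-1))/(V(g)-V(-1))$. The second row follows from Theorem 3.

| Requirement | $\mu=0$ | $\mu\ne0$ |
|---|---|---|
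| Gain $G$, never more than $d$ below the start | $\log(1+G/d)$ | $\log\dfrac{e^{\lambda(G+d)}-1}{e^{\lambda d}-1}$ |
| Gain $G$, never more than $d$ below the record | $G/d$ | $\dfrac{\lambda G}{1-e^{-\lambda d}}$ |

For a neutral proposer, protecting the record costs exponentially more than protecting the start. When edits are harmful on average and $\lambda d$ is large, both entries are close to $\lambda G$. The pressure needed to make progress then controls the drawdown at almost no extra cost.

## 7 Conclusion and Limitations

For small edits, the cost of steering a self-improvement trajectory is its relative entropy from blind acceptance, at $2\sigma^2/\tau^2$ evaluations per nat. The lead test attains this rate, and only its pressure needs to be adapted to the requirement.

The exact constants are asymptotic, and we report no experiments. The model has fresh tasks, a constant disagreement probability and a constant edit variance. Exact optimality requires knowledge of $b$. Rare large edits are covered only by Theorem 1. The lower bounds concern gates that accept or discard one candidate at a time. A system that stacks undeployed edits or returns to archived solvers lies outside this class and may be cheaper.

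# Appendix

All $O(\cdot)$ and $o(\cdot)$ terms are uniform over gates, proposers and histories. They may depend on the fixed quantities $\sigma,K,b,g,\epsilon$ and on a fixed test function. In the lower bounds we may assume that $\mathbb EM<\infty$.

## A Proof of the Finite-Sample Bound

Let $P_z$ be the law of one difference when the effect is $z\in[-w,w]$. The function $z\mapsto\mathrm{KL}(P_z\|P_{z'})$ and its derivative vanish at $z'$. Its second derivative is $\sigma^2/(\sigma^4-z^2)\le I_w$. Hence $\mathrm{KL}(P_z\|P_{z'})\le I_w(z-z')^2/2$.

Fix a round and condition on $\mathcal F_t^{\rm pre}$. For a bounded stopping time $N$, Wald's identity shows that the two laws of the stopped sample have relative entropy $\mathbb E_z[N]\,\mathrm{KL}(P_z\|P_{z'})$. Let $A$ be any binary function of the stopped sample, and let $a(z)=\mathbb P_z(A=1)$. Data processing gives the inequality of Wald (1947),

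$$
\mathrm{kl}(a(z),a(z'))\le\tfrac12I_w(z-z')^2\,\mathbb E_zN. \tag{1}
$$

It extends to unbounded $N$ by truncation, with $A=0$ on $\{N=\infty\}$.

*Proof of Theorem 1.* Let $\bar a_t=\mathbb P(A_t=1\mid\mathcal F_t^{\rm pre})$, and let $\nu_t^{\rm acc}$ be the conditional law of $\Delta_t$ given acceptance. The conditional mutual information of $\Delta_t$ and $A_t$ is at least $\bar a_t\mathrm{KL}(\nu_t^{\rm acc}\|\nu_t)$. It is at most $\int\mathrm{kl}(a(z),a(0))\,\nu_t(dz)$. By (1),

$$
\bar a_t\,\mathrm{KL}(\nu_t^{\rm acc}\|\nu_t)\le\tfrac12I_ww^2\,\mathbb E[N_t\mid\mathcal F_t^{\rm pre}].
$$

Given $X_0,\dots,X_k$, the next increment has a law that is a mixture of the $\nu_t^{\rm acc}$ over rounds with $R_{t-1}=k$. In all these rounds, $\nu_t$ equals the blind transition law. By convexity, the $k$th term in the chain rule for $\mathrm{KL}(P\|P_{\rm blind})$ is at most

$$
\mathbb E\sum_t\mathbf 1\{R_{t-1}=k\}\,\bar a_t\,\mathrm{KL}(\nu_t^{\rm acc}\|\nu_t).
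$$

Summing over $k$ proves the theorem. ∎

## B Proof of the Entropy Formula

### B.1 Bounds for One Round

Condition on $\mathcal F_t^{\rm pre}$ and drop the index $t$. Put $\xi=\Delta/d$. Then $|\xi|\le K\delta$, $\operatorname{Var}\xi=\delta^2$ and $\mathbb E\xi=\delta^2b$, where $b$ is evaluated at the current position. Define

$$
\iota=d^2I_{K\tau}=(1+o(1))\,d^2/\sigma^2,\qquad a(\xi)=\mathbb E[A\mid\xi],\qquad n(\xi)=\iota\,\mathbb E[N\mid\xi].
$$

Let $\bar a$ and $\bar n$ be the means of $a(\xi)$ and $n(\xi)$. The round contributes $(1+o(1))\delta^2\bar n/2$ to the conditional mean of $\mathcal C$.

**Lemma 1.** *Let $A$ be any binary function of the stopped sample.*

*(a) If $h$ has oscillation at most $H$ on $[-K\delta,K\delta]$, then $|\operatorname{Cov}(A,h(\xi))|\le K\delta H\sqrt{\bar a\bar n}$.*

*(b) $|\operatorname{Cov}(A,\xi)|\le\delta^2\sqrt{\bar a\bar n}+o(\delta^2)(\bar a+\bar n)$.*

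*Proof.* Primes denote values at a second point $\xi'$. We have

$$
\mathrm{kl}(a,a')+\mathrm{kl}(a',a)\ge(a-a')\log(a/a')\ge4(\sqrt a-\sqrt{a'})^2 .
$$

Thus (1) gives

$$
|\sqrt a-\sqrt{a'}|\le|\xi-\xi'|\sqrt{(n+n')/8}. \tag{2}
$$

It follows that $|a-a'|\le K\delta\sqrt{(a+a')(n+n')}$. Take $\xi'$ to be an independent copy of $\xi$. Then $\operatorname{Cov}(A,h)=\frac12\mathbb E[(a-a')(h-h')]$, and Cauchy–Schwarz proves (a).

For (b), let $m=\lceil1/(\iota\delta)\rceil$, so that eventually $1/\delta\le\iota m\le2/\delta$. Write $A=A^{(1)}+A^{(2)}$ with $A^{(1)}=A\mathbf 1\{N\le m\}$. Markov's inequality gives $\mathbb EA^{(2)}\le\delta\bar n$. By (a),

$$
|\operatorname{Cov}(A^{(2)},\xi)|\le2K^2\delta^{5/2}\bar n .
$$

The variable $A^{(1)}$ is determined by the sample stopped at $N\wedge m$. Let $a_1(\xi)=\mathbb E[A^{(1)}\mid\xi]$ and $n_1(\xi)=\iota\,\mathbb E[N\wedge m\mid\xi]$. For any laws $Q,Q'$ and any bounded $Y\ge0$, the triangle inequality in $L^2$ gives

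$$
\big(\sqrt{\mathbb E_QY}-\sqrt{\mathbb E_{Q'}Y}\big)^2\le\int Y\big(\sqrt{dQ}-\sqrt{dQ'}\big)^2\le\|Y\|_\infty\mathrm{KL}(Q\|Q').
$$

With $Y=\iota(N\wedge m)$, this yields $(\sqrt{n_1}-\sqrt{n_1'})^2\le4K^2\delta\,n_1$. Since $\inf n_1\le\bar n$, we obtain

$$
\sup n_1\le n^*:=(1+2K\sqrt\delta)^2\,\bar n .
$$

By (2), $\sqrt{a_1}$ is Lipschitz with constant $\sqrt{n^*}/2$. Hence $\sup\sqrt{a_1}\le\sqrt{\bar a}+K\delta\sqrt{n^*}$, and $a_1$ is Lipschitz with constant $\sqrt{\bar an^*}+K\delta n^*$. The absolute covariance of $a_1(\xi)$ with $\xi$ is at most this constant times $\operatorname{Var}\xi$. Adding the two bounds proves (b). ∎

The next lemma shows that the lead test asymptotically attains equality in Lemma 1(b).

**Lemma 2.** *Let $L=1+\lfloor\sigma^2|\beta|/d\rfloor$. Uniformly for bounded $\beta$, the lead test satisfies $\bar a=(1+o(1))/L$ and*

$$
\mathbb E[A\xi]=\bar a\delta^2(b+\beta+o(1)),\qquad
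\mathbb E[A\xi^2]=\bar a\delta^2(1+o(1)),\qquad
\bar n=\bar a(\beta^2+o(1)).
$$

*Proof.* By symmetry, take $\beta\ge0$. One plus the lead is a lazy walk $S$ that starts at 1 and is absorbed at 0 or $L$. Put $r=(\sigma^2-\Delta)/(\sigma^2+\Delta)$. Since $L|\Delta|=O(\delta)$, we have $r^i=1-2i\Delta/\sigma^2+O(\delta^2)$ for $i<L$. The gambler's ruin formula gives

$$
a(\xi)=\Big(\sum_{i=0}^{L-1}r^i\Big)^{-1}=\frac{1+\beta'\xi+O(\delta^2)}{L},\qquad
\beta'=\frac{(L-1)d}{\sigma^2}=\beta+O(d).
$$

This proves the first three claims. Before absorption, $S^2$ has drift $\sigma^2+2S\Delta=\sigma^2(1+O(\delta))$. Optional stopping gives

$$
\mathbb E[N\mid\xi]=(1+O(\delta))\,\frac{a(\xi)L^2-1}{\sigma^2}.
$$

Since $dL/\sigma^2=\beta+O(d)$, we obtain $n(\xi)/a(\xi)=\beta^2+o(1)$. ∎

Call $f$ *balanced with slope* $\beta$ if

$$
f(\xi)=\alpha\delta^2+\beta\xi+\tfrac12\gamma\xi^2+O(\delta^3),\qquad
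\alpha+\beta b+\tfrac12(\gamma+\beta^2)=0,
$$

where $\alpha,\beta,\gamma$ are $\mathcal F_t^{\rm pre}$-measurable and uniformly bounded.

**Lemma 3.** *Let $f$ be balanced with slope $\beta$. Every gate satisfies*

$$
\mathbb E[Af(\xi)]\le\tfrac12\delta^2\bar n+o(\delta^2)(\bar a+\bar n). \tag{3}
$$

*The lead test with bounded pressure $\hat\beta$ satisfies*

$$
\mathbb E[Af(\xi)]=\tfrac12\delta^2\bar n-\tfrac12\delta^2\bar a\big((\beta-\hat\beta)^2+o(1)\big). \tag{4}
$$

*Proof.* By balance and Lemma 1(a) with $h=\xi^2$,

$$
\mathbb E[Af]=-\tfrac12\bar a\delta^2\beta^2+\beta\operatorname{Cov}(A,\xi)+O(\delta^3)(\bar a+\bar n).
$$

Lemma 1(b) and the inequality $|\beta|\sqrt{\bar a\bar n}\le(\bar a\beta^2+\bar n)/2$ give (3). For the lead test, Lemma 2 gives $\mathbb E[Af]=\bar a\delta^2(\beta\hat\beta-\beta^2/2+o(1))$ and $\bar n=\bar a(\hat\beta^2+o(1))$. These imply (4). ∎

### B.2 Audits and Tightness

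**Lemma 4.** *Suppose that $|\Delta_t|\le K\tau$ and that $\delta$ is small. With probability at least $1-2\delta^{-3}e^{-\delta^{-1/4}/8}$, we have $|\hat x_k-x_k|\le\eta$ for all $k\le\delta^{-3}$. The audits during the first $k$ acceptances contribute $o(k\delta^2)$ to $\mathcal C$.*

*Proof.* By the Azuma–Hoeffding inequality, an audit estimate errs by more than $\delta^{1/8}$ with probability at most $2e^{-\delta^{-1/4}/8}$. Between audits, $x$ moves by at most $K\delta\lceil\delta^{-3/4}\rceil\le\delta^{1/8}$. A union bound proves the first claim. The audits use at most $2k\delta^{1/4}/d^2$ evaluations, which proves the second. ∎

Define the centered path by $z(k\delta^2)=x_k-\delta^2\sum_{j<k}b(x_j)$ and linear interpolation. Let

$$
\Pi(x)(s)=x(s)-\int_0^sb(x(r))\,dr .
$$

Since $b$ is bounded and Lipschitz, $\Pi$ is a homeomorphism of the space of paths starting at zero. It carries $\mathbb B$ to Wiener measure $\mathbb W$ and preserves relative entropy. Also $|z(s)-\Pi(x)(s)|=O(s\delta)$. It therefore suffices to prove Theorem 2 for $z$ and $\mathbb W$.

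**Lemma 5.** *If $\mathbb E\mathcal C$ is bounded, then the paths $z$ are tight.*

*Proof.* Let $\mathcal G_k$ be the full history at the $k$th acceptance. With sums taken over rounds in which $R_{t-1}=k$, we have $\mathbb E[\sum\bar a_t\mid\mathcal G_k]=1$. Put $c_k=\mathbb E[\sum\bar n_t\mid\mathcal G_k]$.

The next increment of $z$ has conditional mean $\mathbb E[\sum\operatorname{Cov}(A_t,\xi_t\mid\mathcal F_t^{\rm pre})\mid\mathcal G_k]$. By Lemma 1(a) and Cauchy–Schwarz, its absolute value is at most $2K^2\delta^2\sqrt{c_k}$. The interpolated compensator $v$ of $z$ thus satisfies

$$
\mathbb E\int_0^\infty v'(s)^2\,ds\le4K^4\delta^2\sum_k\mathbb Ec_k=O(\mathbb E\mathcal C).
$$

So $v$ is $\frac12$-Hölder with a constant bounded in probability. The martingale $z-v$ has increments of size $O(\delta)$. By Azuma's inequality, its increment over $[s,s']$ has fourth moment $O(|s-s'|^2)$. Kolmogorov's criterion completes the proof. ∎

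### B.3 Proof of Theorem 2

**Step 1: A potential.** Call $\Psi(z)=\psi(z(s_1),\dots,z(s_r))$ a test function if $0<s_1<\dots<s_r$ and $\psi$ is smooth and bounded, with bounded derivatives of all orders. Let $u(s,z)$ be the logarithm of the $\mathbb W$-expectation of $e^\Psi$, given that the path agrees with $z$ up to time $s$.

Between consecutive times $s_i$, the function $u$ depends on $s$, the current value $y=z(s)$, and the earlier values $z(s_j)$. The function $e^u$ is a Gaussian convolution of a smooth function that has bounded derivatives and is bounded away from zero. Hence $u$ has bounded derivatives on each such interval, is continuous across the $s_i$, and satisfies

$$
\partial_su+\tfrac12\partial_y^2u+\tfrac12(\partial_yu)^2=0 .
$$

Put $U_k=u(k\delta^2,z)$ and $k^*=\lceil s_r/\delta^2\rceil$. Then $U_0=\log\mathbb E_{\mathbb W}e^\Psi$ and $U_{k^*}=\Psi(z)$.

At most $2r$ of the intervals $[k\delta^2,(k+1)\delta^2]$ contain some $s_i$. On these exceptional steps, $U$ changes by $O(\delta)$. On every other step with $k<k^*$, Taylor's formula shows that $U_{k+1}-U_k$ is a balanced function of the accepted $\xi$, with

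$$
\alpha=\partial_su-b\,\partial_yu,\qquad\beta=\partial_yu,\qquad\gamma=\partial_y^2u .
$$

**Step 2: The lower bound.** Sum (3) over the rounds of the nonexceptional steps before the $k^*$th acceptance. The corresponding sum of the $\bar a_t$ has expectation at most $k^*=O(\delta^{-2})$. Therefore

$$
\mathbb E\Psi(z)-\log\mathbb E_{\mathbb W}e^\Psi\le(1+o(1))\,\mathbb E\mathcal C+o(1). \tag{5}
$$

If $z$ converges in law to $P$, the left side converges to $\mathbb E_P\Psi-\log\mathbb E_{\mathbb W}e^\Psi$. By the Donsker–Varadhan formula, the supremum of this expression over bounded measurable $\Psi$ is $\mathrm{KL}(P\|\mathbb W)$. Test functions give the same supremum, because every bounded measurable function is a $(P+\mathbb W)$-almost everywhere limit of uniformly bounded test functions. Together with Lemma 5, this proves (a).

**Step 3: Attaining a Gibbs law.** Fix a test function, and let $P_\Psi$ have density proportional to $e^\Psi$ with respect to $\mathbb W$. Define $\hat z$ from $\hat x$ in the same way that $z$ is defined from $x$.

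On nonexceptional steps before $k^*$, use the lead test with pressure $\hat\beta=\partial_yu(k\delta^2,\hat z)$. On all other steps, accept without evaluation, and stop auditing after step $k^*$. The pressures are bounded, so $\mathbb E\mathcal C$ is bounded by Lemmas 2 and 4. With probability tending to one, $\hat z-z=O(\eta)$ on $[0,s_r]$, and hence $\hat\beta-\beta=O(\eta)$ throughout. Summing (4) gives

$$
\mathbb E\Psi(z)-\log\mathbb E_{\mathbb W}e^\Psi=\mathbb E\mathcal C+o(1).
$$

By Lemma 5, every subsequence has a further subsequence along which $z$ converges to some law $P'$ and $\mathbb E\mathcal C$ converges to some $c$. Part (a) and the last display imply

$$
\mathrm{KL}(P'\|P_\Psi)=\mathrm{KL}(P'\|\mathbb W)-\mathbb E_{P'}\Psi+\log\mathbb E_{\mathbb W}e^\Psi=\mathrm{KL}(P'\|\mathbb W)-c\le0 .
$$

Thus $P'=P_\Psi$ and $c=\mathrm{KL}(P_\Psi\|\mathbb W)$. This holds along every sequence of proposers, so the convergence is uniform over proposers.

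**Step 4: General laws.** Suppose that $\mathrm{KL}(P\|\mathbb W)<\infty$. Clip the density of $P$ to $[1/j,j]$ and normalize it. By dominated convergence, the resulting laws converge to $P$ in total variation, and their relative entropies converge to that of $P$. Each bounded log-density is in turn an almost everywhere limit of uniformly bounded test functions. Hence there are test functions $\Psi_j$ with $P_{\Psi_j}\to P$ and $\mathrm{KL}(P_{\Psi_j}\|\mathbb W)\to\mathrm{KL}(P\|\mathbb W)$. Apply Step 3 with $j\to\infty$ slowly enough. ∎

### B.4 Proof of Corollary 1

Consider gates with $\mathbb P(x\in E)\ge p$ and bounded $\mathbb E\mathcal C$. Every subsequential limit $P$ has finite relative entropy, so $P(\partial E)=0$ and $P(E)\ge p$. Data processing gives $\mathrm{KL}(P\|\mathbb B)\ge\mathrm{kl}(p,\mathbb B(E))$.

Conversely, for $p'\in(p,1)$, the law $p'\,\mathbb B(\cdot\mid E)+(1-p')\,\mathbb B(\cdot\mid E^c)$ has relative entropy $\mathrm{kl}(p',\mathbb B(E))$ and gives no mass to $\partial E$. Apply Theorem 2(b) and let $p'\downarrow p$. ∎

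## C Proof of the Gain and Drawdown Frontier

*Proof of Theorem 3(a).* Let $E$ be the set of paths whose drawdown does not exceed 1 at any time before they reach $g$. Its complement is open.

Lehoczky (1977) shows that the blind diffusion reaches $g$ before its drawdown reaches $\ell$ with probability

$$
\exp\Big(-\int_0^g\frac{V'(y)}{V(y)-V(y-\ell)}\,dy\Big).
$$

One of these two events occurs almost surely, because the diffusion leaves every bounded interval. Letting $\ell\downarrow1$ gives $\mathbb B(E)\le e^{-\Gamma(g)}$.

Take a successful subsequence with bounded $\mathbb E\mathcal C$. Since $E$ is closed, each limit law $P$ has $P(E)=1$. Hence $\mathrm{KL}(P\|\mathbb B)\ge\Gamma(g)$, and Theorem 2(a) applies. ∎

*Proof of Theorem 3(c).* Let $m_k=\max_{j\le k}x_j$, and call $x_k-m_k+1$ the slack. On the event in Lemma 4, the gate continues only when the slack exceeds $\epsilon-2\eta$. After one more acceptance, the slack exceeds $\epsilon-2\eta-K\delta>0$. ∎

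*Proof of Theorem 3(b).*

**Step 1: Removing audit failures.** While LEAD runs, its estimates lie in a fixed compact set and its estimated slack exceeds $\epsilon$. Its pressures are therefore bounded. From any point on, it spends $O(\delta^{-3}d^{-2})$ evaluations and $O(\delta^{-3}d^{-1})$ proposals in conditional expectation. The failure probability in Lemma 4 is smaller than every power of $\delta$. We may thus stop the analysis at the first $k$ with $|\hat x_k-x_k|>\eta$.

**Step 2: A potential.** Define

$$
U_k=\Gamma(m_k)+\log\frac{V(x_k)-V(m_k-1)}{V(m_k)-V(m_k-1)} .
$$

Then $U_0=0$ and $U_k\le\Gamma(g+2\eta+K\delta)=\Gamma(g)+o(1)$. We claim that accepting $\xi$ gives

$$
U_{k+1}-U_k\ge f(\xi):=\log\frac{V(x_k+\xi)-V(m_k-1)}{V(x_k)-V(m_k-1)}. \tag{6}
$$

If $x_k+\xi\le m_k$, this is an equality. Otherwise $U_{k+1}=\Gamma(x_k+\xi)$, and (6) follows by integrating $\Gamma'(y)\ge V'(y)/(V(y)-V(m_k-1))$ over $[m_k,x_k+\xi]$.

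The slack is at least $\epsilon/2$, and $V''=-2bV'$ is locally Lipschitz. Thus $f$ is balanced, with

$$
\alpha=0,\qquad\beta=\frac{V'(x_k)}{V(x_k)-V(m_k-1)},\qquad\gamma=-2b\beta-\beta^2 .
$$

Moreover, $\beta$ is bounded away from zero and $\hat\beta_k-\beta=O(\eta)$. Equation (4) and Lemma 2 give

$$
\mathbb E[Af]=(1+o(1))\,\tfrac12\delta^2\bar n=(1+o(1))\,\tfrac12\delta^2\bar a\beta^2. \tag{7}
$$

**Step 3: Cost.** Sum (7) over rounds, and use (6) and the upper bound on $U_k$. The first equality shows that the lead tests contribute at most $\Gamma(g)+o(1)$ to $\mathbb E\mathcal C$. The second shows that the expected number of acceptances is $O(\delta^{-2})$.

Consequently, audits contribute $o(1)$ to $\mathbb E\mathcal C$, and the cap on acceptances is reached with probability $O(\delta)$. By Lemma 2, the expected number of proposals is $O(\delta^{-2}d^{-1})=O(d/\tau^2)=o(M^*)$.

**Step 4: Reaching the target.** By (7) and Lemma 2,

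$$
\mathbb E[A(e^{-f/2}-1)]=\bar a\delta^2\big(-\tfrac14\beta^2+\tfrac18\beta^2+o(1)\big)\le0 .
$$

With (6), this makes $e^{-U/2}$ a nonnegative supermartingale started at 1.

If LEAD halts because its estimated slack is at most $\epsilon$, then the true slack is at most $2\epsilon$. In that case $e^U\le C^2\epsilon$, where $C$ depends only on $b$ and $g$. By the maximal inequality, this has probability at most $C\sqrt\epsilon$. The only remaining reason to halt is $\hat x_k\ge g+\eta$, which implies $x_k\ge g$. ∎

## D Proof of the Bounds for Existing Gates

*Proof of Theorem 4(a).* We show that a gate that rejects late satisfies

$$
|\operatorname{Cov}(A,\xi)|\le\delta^2\sqrt{(2/\pi)\,\bar a\bar n}+o(\delta^2)(\bar a+\bar n). \tag{8}
$$

Using (8) in place of Lemma 1(b) multiplies the leading terms on the right of (3) and (5) by $2/\pi$, which proves the claim. There are three cases.

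*Case 1: $\bar a\ge2/3$.* Apply Lemma 1(b) to $1-A$, and use $1-\bar a\le\bar a/2$.

*Case 2: $n_t\le d^{-1/2}$.* The likelihood ratio of $n_t$ observations under any two effects is $e^{O(n_t\tau)}=1+O(\delta\sqrt d)$. Hence $a(\xi)=\bar a(1+O(\delta\sqrt d))$, and the covariance is $o(\delta^2)\bar a$.

*Case 3: $\bar a<2/3$ and $n_t>d^{-1/2}$.* Late rejection gives $\iota n_t(1-\bar a)\le\bar n$, and so $\iota n_t\le3\bar n$.

View $A$ as a function of all $n_t$ observations. Then $da/d\xi$ is the covariance of $A$ with the likelihood score, whose variance is at most $\iota n_t$. The standardized score is a normalized sum of uniformly bounded i.i.d. terms. By the central limit theorem, it can be coupled with a standard normal $Z$ at $L^2$ distance $o(1)$, uniformly in $\xi$. This replacement changes the covariance with $A$ by at most $o(1)\sqrt{a(1-a)}$.

Let $\Phi$ and $\phi$ be the normal distribution function and density, and write $a=\Phi(y)$. Half-lines are extremal, so $|\operatorname{Cov}(A,Z)|\le\phi(y)$. Comparing a square with its circumscribed disc gives $\mathbb P(|Z|\le|y|)^2\le1-e^{-y^2}$. This is equivalent to $\phi(y)^2\le(2/\pi)a(1-a)$. Therefore

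$$
|da/d\xi|\le\kappa\sqrt{a(1-a)},\qquad\kappa^2=(2/\pi+o(1))\,\iota n_t .
$$

It follows that $\sqrt{a(1-a)}$ is Lipschitz with constant $\kappa/2$. Since $a$ takes the value $\bar a$ somewhere on $[-K\delta,K\delta]$,

$$
|da/d\xi|\le\kappa\sqrt{\bar a(1-\bar a)}+K\delta\kappa^2\le\sqrt{(2/\pi+o(1))\,\bar a\bar n}+O(\delta)\bar n .
$$

Multiplying by $\operatorname{Var}\xi$ proves (8). ∎

*Proof of Theorem 4(b).* Choose $q<q_1<q_2<p_0$. Put $\rho=(p_0-q_2)/2$ and $Y_t=A_t(q_2-\mathbf 1\{\xi_t\le0\})$. By Lemma 1(a),

$$
\mathbb E[Y_t\mid\mathcal F_t^{\rm pre}]\le-2\rho\bar a_t+K\delta\sqrt{\bar a_t\bar n_t}.
$$

Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$
\mathbb E[e^{\rho Y_t}\mid\mathcal F_t^{\rm pre}]\le1-\rho^2\bar a_t+\rho K\delta\sqrt{\bar a_t\bar n_t}\le1+\tfrac14K^2\delta^2\bar n_t .
$$

Thus $\exp\sum_{j\le t}(\rho Y_j-K^2\delta^2\bar n_j/4)$ is a nonnegative supermartingale. Stopping it at $T$ and using $y_+\le e^y$, we obtain

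$$
\rho\,\mathbb E(q_2R_T-F_T)_+\le1+\tfrac12K^2(1+o(1))\,\mathbb E\mathcal C .
$$

By Markov's inequality, $F_T\le q_1R_T$ with probability at least $1-q/q_1$. A gain of $gd$ requires $R_T\ge g/(K\delta)$. The left side is therefore at least

$$
\rho\,\big(1-q/q_1-o(1)\big)\,(q_2-q_1)\,\frac{g}{K\delta}.
$$

Hence $\mathbb E\mathcal C\ge c'/\delta$ eventually, for some $c'>0$. This is the claim. ∎
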